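\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Cov}{Cov}

\title{Clustering RUMs: A Computational Barrier at the PCA Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how few pairwise comparisons suffice to cluster $N$ users whose rankings of $n$ items come from a mixture of well-separated Random Utility Models (RUMs) with unknown noise laws. Shah and Song showed that PCA solves this problem and asked for a lower bound on the fraction $p$ of comparisons that must be observed. We show that there are two thresholds. For $k$ balanced components and $n^{\Omega(1)}\le N/k\le n/\log n$, the statistical threshold is $p\asymp k/(nN)$. For two components and $N=n^{\theta}$ with rational $0<\theta<2$, the polynomial-time threshold is $1/(n\sqrt N)$ up to a factor $n^{o(1)}$, assuming that noisy XOR is hard. Above it a variant of PCA clusters every user correctly, and below it no efficient algorithm beats random guessing. In particular, $n$ users can be clustered from $O(\log n)$ comparisons each, whereas an efficient algorithm needs $n^{1/2-o(1)}$. The lower bounds rest on (1) RUMs built from the Thue--Morse sequence, in which the order of a few items reveals only even parities of hidden signs, and (2) a reduction that turns independent noisy equations into the dependent comparisons of a ranking.
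\end{abstract}

\section{INTRODUCTION}

A Random Utility Model (RUM) ranks $n$ items by sorting independent random utilities $Z_a=u_a+\varepsilon_a$ \citep{thurstone}. Gumbel noise gives the Multinomial Logit (MNL) model, and Gaussian noise gives the model behind many rating systems. A population with several kinds of taste is described by a mixture of $k$ RUMs. Usually the noise laws are unknown, and each user reveals only a few comparisons.

\citet{shahsong} proposed to handle such data by first clustering the users with PCA. They represent a ranking by its $\binom n2$ pairwise outcomes, each observed with probability $p$, and their method needs no knowledge of the noise laws. In their typical setting, where the component centers are $\Omega(n)$ apart, the guarantee requires $p=\widetilde\Omega(\sqrt{r/n})$. Here $r\le k$ is the dimension spanned by the centers. They ask whether this rate is necessary or whether $p$ can be of order $r/n$, and they leave the lower bound open.

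There is a reason to expect PCA to be wasteful. It treats the centers as arbitrary points in dimension $\binom n2$, although a RUM center can be described to constant accuracy with $O(n)$ bits. For MNL mixtures, \citet{wu} exploit the low-dimensional structure efficiently. We ask whether the same can be done for generic RUMs.

\subsection{Our Contributions}

We show that the structure of a generic RUM is of great statistical value, and that efficient algorithms cannot use it to improve on the exponent of PCA unless noisy XOR is easy. For two balanced components and $N=n^\theta$ users, $0<\theta<2$, the thresholds are as follows, up to factors $n^{o(1)}$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & observed fraction $p$ & comparisons per user\\
\hline
unlimited computation & $1/(nN)+1/n^2$ & $n/N+1$\\
polynomial time & $1/(n\sqrt N)$ & $n/\sqrt N$\\
\hline
\end{tabular}
\end{center}

Our main result is the lower bound in the second row (Theorem~\ref{thm:hard}). It is an average-case reduction from noisy XOR, so it applies to all polynomial-time algorithms. It rules out any clustering that is better than chance. It also rules out estimating a center, so skipping the clustering stage does not help. The bound is attained by PCA with sample splitting (Theorem~\ref{thm:pca}).

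The first row is unconditional. For $k$ balanced components, Theorem~\ref{thm:stat} locates the threshold at $p\asymp k/(nN)$, with no logarithmic loss, when $n^{\Omega(1)}\le N/k\le n/\log n$. Thus neither $\sqrt{r/n}$ nor $r/n$ is the limit. What is needed in this range is order $n$ comparisons in total from each cluster.

The main difficulty is that a user draws one ranking. Two comparisons that share an item are dependent, and the dependence carries information that the centers do not show. Such overlaps are plentiful: with $n$ users and nearly $\sqrt n$ comparisons each, there are nearly $n$ of them. A hard instance must therefore control the joint order of several items, while keeping the utilities independent. We construct RUMs for which this joint law involves only even parities of hidden signs (Proposition~\ref{prop:dice}). We then show that these parities can be manufactured from noisy XOR equations, in just the quantity that the overlaps require.

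\subsection{Related Work}

\paragraph{Mixtures of RUMs.}
\citet{ohshah} learn MNL mixtures by tensor decomposition. \citet{nguyen} use the embedding of \citet{shahsong} and remove their spectral gap condition, in an analysis for full rankings. \citet{wu} cluster mixtures of Bradley--Terry models, with random scores and independent comparisons, by using each item's net number of wins. When $N\asymp n$, their efficient algorithm classifies most users from $k^2\,\mathrm{polylog}(n)$ comparisons each. Theorem~\ref{thm:hard} shows that, under our hypothesis, no such guarantee extends to generic RUMs. We know of no earlier computational lower bound for this clustering problem.

\paragraph{Clustering with Missing Data.}
The rate $1/\sqrt{dN}$ for spectral methods on a sparse $N\times d$ matrix is familiar, as is the need to avoid the diagonal of the Gram matrix \citep{florescu,cai}. Theorem~\ref{thm:pca} adapts these ideas to dependent coordinates. The closest lower bounds are those of \citet{even}, who studies Gaussian mixtures with missing entries. He finds the statistical threshold $\log k/d+\sqrt{k\log k/(dN)}$ and the low-degree threshold $\min\{1/\sqrt d,\,k/\sqrt{dN}\}$. For fixed $k$ and $N\le d$ they agree up to logarithms. His hard instances have centers with independent coordinates, which RUMs cannot supply at separation $\Omega(n)$ (cf.\ Lemma~\ref{lem:net}). For RUMs we find a polynomial gap already at $k=2$.

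\paragraph{Noisy XOR.}
Our hardness assumption goes back to \citet{feige} and \citet{alekhnovich}. \citet{barak} relate XOR to tensor completion, where the entries are independent and the tensor need not come from rankings. Grouping variables and multiplying equations that share variables are standard operations; \citet{bresler} develop them systematically. We use both in the first two steps of our reduction.

\paragraph{Dice and Words.}
Encoding independent dice by a word is standard; see, e.g., \citet{schaefer}. That a Thue--Morse word and its complement have the same counts of short subsequences is due to \citet{ochs}; see also \citet{lejeune}. The symmetry in Proposition~\ref{prop:dice} is a version of this fact.

\section{MODEL AND PROBLEM}

We use the model of \citet{shahsong}.

\paragraph{Generative Model.}
A RUM consists of independent utilities $Z_a=u_a+\varepsilon_a$, $a\in[n]$, with almost surely no ties. The law of $\varepsilon_a$ may depend on the item and on the component. Each user $\ell\in[N]$ independently draws a component $\alpha^*(\ell)\in[k]$ according to the mixture weights, and then one vector of utilities from that component. With $d=\binom n2$, the user's ranking is recorded as $X^\ell\in\R^d$, where
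\[
X^\ell_{(a,b)}=\tfrac12\sgn(Z_b-Z_a),\qquad a<b .
\]

\paragraph{Model for Observations.}
Each coordinate of each $X^\ell$ is observed independently with probability $p$. We write $Y^\ell$ for $X^\ell$ with the unobserved coordinates set to $0$. The observed pairs form the user's \emph{comparison graph}, which has law $G(n,p)$.

\paragraph{Notation.}
The center of component $i$ is $\mu^{(i)}=\E[X^\ell\mid\alpha^*(\ell)=i]$, and $\Gamma=\min_{i\ne j}\|\mu^{(i)}-\mu^{(j)}\|_2$. Let $\cM(\gamma,w)$ be the class of mixtures with $\Gamma\ge\gamma n$ and all weights at least $w$, where $0<\gamma\le1$. Put $L=\log(nN)$. In asymptotic statements, $N$ is at most polynomial in $n$.

\paragraph{Problem Statement.}
Given $Y^1,\dots,Y^N$ and $p,\gamma,w$, we want to recover the partition of the users. For a labeling $\hat\alpha:[N]\to[k]$, $\Risk(\hat\alpha)$ is the fraction of misclassified users, minimized over permutations of the labels. For two balanced components, random guessing has risk $\frac12-o(1)$.

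\section{CONSTRUCTION AND ALGORITHM}

\paragraph{The Hard Mixtures.}
Let $n$ be even, and divide the items into the classes $A=\{1,\dots,n/2\}$ and $B=[n]\setminus A$. Let $t_j=(-1)^{\text{number of ones in the binary expansion of }j}$ be the Thue--Morse signs.

\begin{definition}[Thue--Morse RUM]
Let $s\ge2$ be an integer, $h=2^{s-1}$ and $\lambda\in(0,1]$. The Thue--Morse RUM with sign vector $\sigma\in\{\pm1\}^n$ has utilities
\begin{equation}\label{eq:dice}
Z_a=4J_a+\mathbf 1\{a\in B\}+1-\sigma_a\,e_a\,t_{J_a}+U_a .
\end{equation}
Here $J_a$ is uniform on $\{0,\dots,h-1\}$, $e_a$ is a random sign with mean $\lambda$, $U_a$ is uniform on $(0,1)$, and all these variables are independent.
\end{definition}

\begin{definition}[Thue--Morse mixture]
For $z\in\{\pm1\}$ and $x\in\{\pm1\}^n$, let $\sigma(z,x)$ equal $zx_a$ at $a\in A$ and $x_b$ at $b\in B$. For even $k$, draw $x^1,\dots,x^{k/2}$ independently and uniformly from $\{\pm1\}^n$. The Thue--Morse mixture gives weight $1/k$ to each of the RUMs with sign vectors $\sigma(z,x^g)$, for $g\in[k/2]$ and $z=\pm1$.
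\end{definition}

Probabilities for this mixture include the choice of the vectors $x^g$. The noise is bounded and has a density.

\paragraph{The Matching Algorithm.}
We apply PCA to inner products between two disjoint sets of users. The rate $p_0$ is specified in Theorem~\ref{thm:pca}.

\begin{algo}[PCA with sample splitting]\label{alg}\leavevmode
\begin{enumerate}
\item Discard observations at random so that $p=p_0$. Split the users into four folds of nearly equal size. For a fold $R$, let $F_R$ be the matrix with rows $Y^\ell/(pn\sqrt N)$, $\ell\in R$.
\item For distinct folds $R,R'$, put $Q_{RR'}=PF_R$, where $P$ projects onto the top $\lfloor1/w\rfloor$ left singular vectors of $F_RF_{R'}^\top$.
\item Let $T=\lceil100L\rceil$, and define $q$ by $(1-q)^T=1-p$. Copy each observation of user $\ell$ into each of $T$ views $Y^{\ell,1},\dots,Y^{\ell,T}$ independently with probability $q$, conditioned on at least one copy being made. Put $y^{\ell,t}=Y^{\ell,t}/(qn)$.
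\item For each pair $\ell,\ell'$, take two folds $R,R'$ containing neither user. Link $\ell$ and $\ell'$ if $\|Q_{RR'}(y^{\ell,t}-y^{\ell',t})\|_2\le\sqrt w\,\gamma^2/16$ for more than half of the $t$. Output the connected components.
\end{enumerate}
\end{algo}

\section{MAIN RESULTS}

\subsection{Theorem Statement}

A \emph{noisy $K$-XOR sample} with secret $\xi\in\{\pm1\}^V$ and bias $\delta\in(0,1)$ is a pair $(I,\,e\prod_{i\in I}\xi_i)$. Here $I$ is a uniform $K$-subset of $[V]$, and $e$ is an independent sign with mean $\delta$. In the planted case, the samples are independent given one uniform secret. In the null case, the labels are fair coins. The following is the standard conjecture for constant $K\ge3$ and $\delta$; \citet{bresler} survey the evidence.

\begin{hypothesis}[$\mathrm{XOR}(K,\delta)$]
For every $\epsilon>0$, no randomized polynomial-time test that is given $\lfloor V^{K/2-\epsilon}\rfloor$ samples satisfies $\PP_{\rm planted}(\text{accept})-\PP_{\rm null}(\text{accept})\ge\epsilon$ for all large $V$.
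\end{hypothesis}

\begin{theorem}[Computational lower bound]\label{thm:hard}
Let $\theta=K_1/K_2\in(0,2)$ with positive integers $K_1,K_2$, and let $\kappa>0$ and $\delta\in(0,1)$ be rational. Consider the two-component Thue--Morse mixture with $s=\lceil2+2/\theta\rceil$ and $\lambda=\delta/s$, for which $\Gamma=\lambda^2n/2^{s+1}$. Let
\[
N=\lfloor n^\theta\rfloor,\qquad p=n^{-1-\theta/2-\kappa}.
\]
Assume $\mathrm{XOR}(K_1+2K_2,\delta)$, and fix $\rho>0$. Then no randomized polynomial-time algorithm does either of the following with probability at least $\rho$ for all large even $n$:
\begin{enumerate}
\item[(i)] output a labeling with risk at most $\frac12-\rho$;
\item[(ii)] output a vector within distance $\Gamma/4$ of one of the two centers.
\end{enumerate}
\end{theorem}

\begin{theorem}[PCA attains the bound]\label{thm:pca}
There is an absolute constant $C$ such that the following holds. Suppose that
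\[
p_0:=C\Big(\frac{L}{w\gamma^2\,n\sqrt N}+\frac{L}{w^2\gamma^4\,n^2}\Big)\le\frac1n
\]
and $p\ge p_0$. Then, for every mixture in $\cM(\gamma,w)$, Algorithm~\ref{alg} recovers the partition exactly with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}[Statistical threshold]\label{thm:stat}\leavevmode
\begin{enumerate}
\item[(a)] For every $\gamma$ there is $C=C(\gamma)$ such that, if $\min\{n,wN\}\ge CL$ and
\[
p\ge C\Big(\frac1{wnN}+\frac L{n^2}\Big),
\]
then one estimator recovers the partition exactly, with probability at least $1-1/n$, for every mixture in $\cM(\gamma,w)$.
\item[(b)] Fix $\theta>0$, $\epsilon\in(0,1)$, $\lambda\in(0,1]$ and an integer $s\ge2+1/\theta$. Let $k$ be even, $N/k=\Omega(n^\theta)$ and
\[
p\le(1-\epsilon)\frac{k}{2nN}.
\]
Fix any estimator, and draw a $k$-component Thue--Morse mixture. With probability $1-o(1)$, the mixture has $\Gamma\ge\lambda^2n/2^{s+2}$ and the estimator has risk at least $\frac12-o(1)$.
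\end{enumerate}
\end{theorem}

\begin{remark}
For $w=1/k$ and small enough $\gamma$, the two parts of Theorem~\ref{thm:stat} match up to a constant whenever $n^\theta\le N/k\le n/L$. For larger $N$, part (a) asks for only $O(L)$ comparisons per user.
\end{remark}

\subsection{Simplification for Interpretation}

\paragraph{Three Regimes.}
A user reveals about $pn^2/2$ comparisons. Substituting $pn^2=n^\chi$ in the three theorems gives the following.

\begin{corollary}
Let $\theta,\delta,s,\lambda,N$ be as in Theorem~\ref{thm:hard}, fix $\gamma\le\lambda^2/2^{s+1}$, and let $pn^2=n^\chi$ with rational $\chi\in(0,2]$. The following hold for the class $\cM(\gamma,\frac12)$.
\begin{enumerate}
\item If $\chi<1-\theta$, no estimator beats random guessing by a constant margin throughout the class.
\item If $1-\theta<\chi<1-\theta/2$, exact clustering is possible. Under the hypothesis of Theorem~\ref{thm:hard}, no polynomial-time algorithm beats random guessing by a constant margin throughout the class.
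\item If $\chi>1-\theta/2$, Algorithm~\ref{alg} clusters exactly with high probability.
\end{enumerate}
\end{corollary}

\paragraph{What a Few Items Reveal.}
Both lower bounds come from the next proposition. For a set $S$ of items, write $\sigma^S=\prod_{a\in S}\sigma_a$.

\begin{proposition}\label{prop:dice}
Consider the Thue--Morse RUM with sign vector $\sigma$.
\begin{enumerate}
\item[(a)] Its center is $\mu_{(a,b)}=(1+\lambda^2\sigma_a\sigma_b)/(4h)$ for $a\in A$, $b\in B$, and is $0$ on pairs within a class.
\item[(b)] For a set $D$ of at most $s$ items, the probability that $D$ appears in the order $\pi$ is
\begin{equation}\label{eq:parity}
\sum_{S\subseteq D,\ |S|\text{ even}}\lambda^{|S|}\,\sigma^S\,q_S(\pi).
\end{equation}
The functions $q_S$ depend only on $s$ and on the classes of the items in $D$. Moreover $q_\emptyset$, and $q_\emptyset\pm q_S$ for each $S\ne\emptyset$, are probability distributions on the orders of $D$.
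\end{enumerate}
\end{proposition}

By (a), the two centers built from one vector $x$ differ by $\lambda^2/(2h)$ in absolute value on $n^2/4$ coordinates and agree elsewhere. This gives the value of $\Gamma$ in Theorem~\ref{thm:hard}. By (b), when $\lambda$ is small the order of $D$ can be sampled exactly from one noisy parity of a randomly chosen even subset.

\section{EXAMPLES}

\subsection{As Many Users as Items}

\paragraph{Description of the Setup.}
For $N=n$ we have $s=4$, and the hypothesis concerns noisy $3$-XOR. The integer part of a utility is a roll of one of four dice:
\[
\begin{array}{llll}
A^+: & 0,6,10,12,18,20,24,30, &\qquad B^+: & 1,7,11,13,19,21,25,31,\\
A^-: & 2,4,8,14,16,22,26,28, &\qquad B^-: & 3,5,9,15,17,23,27,29 .
\end{array}
\]
Item $a$ rolls the die of its class with sign $\sigma_ae_a$. A $B$-die beats an $A$-die with probability $9/16$ if their signs agree, and $1/2$ otherwise. Changing all signs does not affect the law of the order of any four rolls.

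\paragraph{Implications.}
Here $\Gamma=\delta^2n/512$. Exhaustive search clusters every user from $O(n\log n)$ comparisons in total, and PCA does so from $O(n^{3/2}\log n)$. An efficient algorithm that beats random guessing with $n^{3/2-\kappa}$ comparisons would refute $\mathrm{XOR}(3,\delta)$.

\subsection{Comparison with MNL}

In the random MNL mixtures of \citet{wu}, distant centers have distant vectors of expected net wins, so the data can be projected onto a known $n$-dimensional space. In a two-component Thue--Morse mixture, the difference of the centers is proportional to $(x_ax_b)_{a\in A,\,b\in B}$. If $x$ sums to zero on each class, every item has exactly the same expected net wins in both components, although $\Gamma=\Omega(n)$.

\section{DISCUSSION}

For well-separated generic RUMs and $N=n^\theta$ with $\theta<2$, we have determined how far the observation rate of \citet{shahsong} can be lowered, with and without a limit on running time. Only Theorem~\ref{thm:hard} is conditional. Three questions remain.

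\paragraph{Many Components.}
Theorem~\ref{thm:pca} has leading term $kL/(n\sqrt N)$ for balanced mixtures. We prove optimality in $n$ and $N$, but not the factor $k$. The low-degree bound of \citet{even} for Gaussian mixtures suggests that it is needed when $k\le\sqrt N$.

\paragraph{The Separation Constant.}
In our lower bounds, $\Gamma/n$ is a constant that is exponentially small in $1/\theta$. We have not determined how the thresholds vary with $\Gamma/n$.

\paragraph{Restricted Noise.}
The construction uses noise laws that differ between items, as the generic model permits. It does not show hardness for MNL or Gaussian components. It would be useful to know which restrictions on the noise remove the gap.

\appendix

\section{Notation and Standard Tools}

Constants $C,c>0$ may change from line to line. The norm of a matrix is the spectral norm, and ``w.h.p.'' means with probability $1-o(1)$. Besides scalar concentration inequalities, we use four facts.

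\medskip\noindent\emph{Ranking noise} \citep[proof of Proposition 1]{shahsong}. For any RUM with center $\mu$ and any unit vector $v$,
\begin{equation}\label{eq:subg}
\PP(|\ip{v}{X-\mu}|\ge u)\le2e^{-u^2/n},\qquad \Cov(X)\preceq\tfrac n2I .
\end{equation}
Indeed, changing $Z_a$ moves $\ip vX$ by at most $\sum_b|v_{\{a,b\}}|$, and the squares of these bounds sum to at most $2n$. Now apply the bounded differences inequality.

\medskip\noindent\emph{Matrix Chernoff.} If $v_i\in\R^{D}$ are independent and $\|\sum_i\E v_iv_i^\top\|\le\omega$, then for all $\beta,u>0$,
\begin{equation}\label{eq:chernoff}
\PP\Big(\Big\|\sum_iv_iv_i^\top\Big\|>8\omega+\beta u\ \text{ and }\ \max_i\|v_i\|^2\le\beta\Big)\le De^{-u}.
\end{equation}
This follows from \citet[Theorem 1.1]{tropp}, applied to $v_iv_i^\top\mathbf 1\{\|v_i\|^2\le\beta\}$.

\medskip\noindent\emph{Matrix Bernstein} \citep[Theorem 1.6]{tropp}. Let $W_i$ be independent centered $D\times D$ matrices with $\|W_i\|\le\beta$, $\|\sum_i\E W_iW_i^\top\|\le\omega$ and $\|\sum_i\E W_i^\top W_i\|\le\omega$. Then
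\begin{equation}\label{eq:bern}
\PP\Big(\Big\|\sum_iW_i\Big\|\ge u\Big)\le2D\exp\Big(-\frac{u^2}{2\omega+2\beta u/3}\Big).
\end{equation}

\medskip\noindent\emph{Small components.} A union bound over trees on $s+1$ vertices gives
\begin{equation}\label{eq:trees}
\PP\big(G(n,p)\text{ has a connected component with more than $s$ vertices}\big)\le C_s\,n(np)^s .
\end{equation}

\section{Technical Result: Proof of Proposition~\ref{prop:dice}}

\paragraph{Part (a).}
The utility $Z_a$ lies in $(4J_a,4J_a+4)$. By symmetry, the event $J_a\ne J_b$ contributes nothing to $\E\sgn(Z_b-Z_a)$. Condition on $J_a=J_b=J$, an event of probability $1/h$. Then $t_J$ is a uniform sign, because $h\ge2$ is a power of two.

Suppose that $a\in A$ and $b\in B$. Then $Z_b<Z_a$ exactly when $\sigma_ae_at_J=-1$ and $\sigma_be_bt_J=1$, which has conditional probability $(1-\lambda^2\sigma_a\sigma_b)/4$. Hence $\E\sgn(Z_b-Z_a)=(1+\lambda^2\sigma_a\sigma_b)/(2h)$.

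Suppose that $a$ and $b$ are in the same class. Their order is decided by $U_a,U_b$ if $\sigma_ae_a=\sigma_be_b$, and by $t_J$ otherwise. It is uniform in both cases.

\paragraph{Part (b).}
First let $\lambda=1$. Each item has one of the four types $A^+,A^-,B^+,B^-$, given by its class and sign. Each unit interval of $(0,4h)$ belongs to the support of exactly one type. Reading these types from left to right gives the word $w_{s-1}$, where
\[
w_0=A^+B^+A^-B^-,\qquad w_{i+1}=w_i\overline{w_i},
\]
and the bar changes every sign. This holds because $t_{j+2^i}=-t_j$ for $0\le j<2^i$.

Treat the four letters as noncommuting variables. For a word $w=c_1\cdots c_M$, define the formal series $\Phi(w)=\exp(c_1)\cdots\exp(c_M)$. The coefficient of a monomial $\tau_1\cdots\tau_j$ in $\Phi(w)$ is the volume of the set of points $y_1<\dots<y_j$ such that each $y_i$ lies in a unit interval carrying the letter $\tau_i$. For $w=w_{s-1}$ this coefficient is therefore $h^j$ times the probability that $j$ items of types $\tau_1,\dots,\tau_j$ have increasing utilities. For $w=\overline{w_{s-1}}$ it is the same quantity with all signs changed.

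We claim that $\Phi(w_i)-\Phi(\overline{w_i})$ has no term of degree at most $i+1$. This is true for $i=0$, since both words contain each letter once. Put $F=\Phi(w_i)$ and $G=\Phi(\overline{w_i})$. Then
\[
\Phi(w_{i+1})-\Phi(\overline{w_{i+1}})=FG-GF=(F-G)(G-1)-(G-1)(F-G).
\]
Since $G-1$ has no constant term, the claim follows by induction.

Let $P(\pi\mid\sigma)$ be the probability of the order $\pi$ on $D$. The claim for $i=s-1$ gives $P(\pi\mid\sigma)=P(\pi\mid-\sigma)$. Define
\[
q_S(\pi)=2^{-|D|}\sum_{\sigma\in\{\pm1\}^D}\sigma^SP(\pi\mid\sigma).
\]
Then $P(\pi\mid\sigma)=\sum_S\sigma^Sq_S(\pi)$, and $q_S=0$ for odd $|S|$. Also $|q_S|\le q_\emptyset$, and $\sum_\pi q_S(\pi)$ equals $1$ for $S=\emptyset$ and $0$ otherwise. This proves (b) for $\lambda=1$. For general $\lambda$, replace each $\sigma_a$ by $\sigma_ae_a$ and average over the $e_a$. \qed

\section{Proof of Theorem~\ref{thm:hard}}

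We turn an algorithm for (i) or (ii) into a test for noisy $K$-XOR, where $K=K_1+2K_2$. Given $V$, put
\[
v=\lfloor V/K\rfloor,\quad n=2\lfloor v^{K_2}/2\rfloor,\quad \kappa_0=\min\{\kappa,\ \theta/2,\ 1-\theta/2\},\quad M=\lfloor n^{1+\theta/2-\kappa_0/2}\rfloor .
\]
Then $N\le v^{K_1}$, $\kappa_0\le\frac12$ and $p\le n^{-1-\theta/2-\kappa_0}$. The test will use $O(M)$ samples. Since $n^{1+\theta/2}=\Theta(V^{K/2})$, this is $o(V^{K/2-\kappa_0/4})$. All random draws below can be implemented in polynomial time with exponentially small error.

\paragraph{Step 1: Equations on users and items.}
Take $K$ disjoint blocks of $v$ variables. Give each user $\ell$ a different set $I_\ell$ consisting of one variable from each of the first $K_1$ blocks. In the same way, give each $a\in A$ a set $I_a$ from the next $K_2$ blocks, and each $b\in B$ a set $I_b$ from the last $K_2$. Draw independent uniform signs $r_\ell,r_a,r_b$, one for each user and item. Define
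\[
z_\ell=r_\ell\prod_{i\in I_\ell}\xi_i\quad(\ell\in[N]),\qquad x_a=r_a\prod_{i\in I_a}\xi_i\quad(a\in[n]).
\]
The pair $(z,x)$ is uniform, and it is not known to the reduction.

Keep a sample if its index set is $I_\ell\cup I_a\cup I_b$ for some $(\ell,a,b)\in[N]\times A\times B$, and multiply its label by $r_\ell r_ar_b$. There are $Nn^2/4=\Theta(V^K)$ such sets, so a sample is kept with probability bounded below by a constant. In the planted case, given $(z,x)$, we obtain independent \emph{triples} $(\ell,a,b;y)$. Here $(\ell,a,b)$ is uniform, and $y=z_\ell x_ax_be$ with an independent sign $e$ of mean $\delta$. In the null case $y$ is a fair coin.

W.h.p., $O(M)$ samples give four batches of $M$ triples each. In Steps 2--4 we work in the planted case and condition on $(z,x)$. We pretend that the batches are infinite, and then check that only the first $M$ triples of each are used.

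\paragraph{Step 2: Streams of pairs.}
Sorting the first batch by $\ell$ gives each user a \emph{mixed stream}. Its elements are independent, and each is a uniform pair $(a,b)\in A\times B$ with label $z_\ell x_ax_b$ times noise of bias $\delta$.

Read the second batch in order. Whenever a triple $(\ell,a',b;y')$ has the same $(\ell,b)$ as an earlier unmatched triple $(\ell,a,b;y)$, match the two and emit $(a,a';yy')$. The matching depends only on the coordinates $(\ell,b)$. Hence the emitted elements are independent, $(a,a')$ is uniform on $A\times A$, and the label is $x_ax_{a'}$ times independent noise of bias $\delta^2$. The third batch gives such a stream for $B\times B$ in the same way. These two \emph{pure streams} are shared by all users.

Fix a user $\ell$ and let $\sigma=\sigma(z_\ell,x)$. Since $z_\ell^2=1$, every element $(i,j;y)$ of the three streams available to $\ell$ is a noisy copy of $\sigma_i\sigma_j$ with known bias.

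We record what the first $M$ triples of each batch supply. Since $M/N=\Omega(n^{\kappa_0/2})$, w.h.p.\ every mixed stream receives at least $M/(2N)$ elements. A pure stream receives at least as many elements as there are cells hit at least twice when $M$ balls are thrown into $Nn/2$ cells. As $M=o(Nn)$, this number has mean $(1+o(1))M^2/(Nn)=\Theta(n^{1-\kappa_0})$. Multinomial counts are negatively associated, so its variance is at most its mean. Thus each pure stream w.h.p.\ receives $\Omega(n^{1-\kappa_0})$ elements.

\paragraph{Step 3: Simulating one user.}
Take $n$ empty slots, half of class $A$ and half of class $B$. For each even set $S$ of slots, fix a partition of $S$ into pairs, at most one of which has a slot of each class. Let $\delta_S$ be the product of the biases of the corresponding streams, so that $\delta_S\ge\delta^{|S|}$. For each user in turn, do the following.
\begin{enumerate}
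\item Draw $G\sim G(n,p)$ on the slots. Abort if a connected component has more than $s$ slots.
\item For each connected component $D$, independently choose an even set $S_D\subseteq D$. Each nonempty even $S$ with $q_S\not\equiv0$ is chosen with probability $\lambda^{|S|}/\delta_S$, and $\emptyset$ gets the remaining probability. This is possible because $\lambda=\delta/s$ and
\[
\sum_{j\ge2,\ j\text{ even}}\binom sjs^{-j}\le\cosh(1)-1<1 .
\]
\item For each pair in the partition of each $S_D$, read the corresponding stream until an element appears whose two items are distinct and not yet used for this user. Put these items into the two slots. Let $y_D$ be the product of the labels accepted for $S_D$.
\item Put the remaining items into the remaining slots uniformly at random, respecting the classes.
\item For each $D$, draw an order from $q_\emptyset+y_Dq_{S_D}$, or from $q_\emptyset$ if $S_D=\emptyset$. Output the resulting comparison for the two items on each edge of $G$.
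\end{enumerate}

We check that, apart from aborts, the output has exactly the law of $Y^\ell$ under the RUM with sign vector $\sigma$. Condition on $G$, the sets $S_D$ and all earlier users. The unread parts of the streams are still i.i.d., and acceptance depends on the items of an element but not on its noise. So the map $f$ from slots to items is a uniform class-preserving bijection, and the accepted noise signs are independent of $f$ and of each other.

In particular, $f$ is independent of $G$ and the sets $S_D$. Therefore $f(G)$ has law $G(n,p)$, and conditioning on $(G,f)$ leaves the sets $S_D$ independent, with the probabilities in item~2. Moreover $\E[y_D\mid G,f,S_D=S]=\delta_S\,\sigma^{f(S)}$. Given $(G,f)$, the orders of different connected components are thus independent, and the order of $D$ has law
\[
q_\emptyset+\sum_{S\ne\emptyset,\ |S|\text{ even}}\frac{\lambda^{|S|}}{\delta_S}\,\delta_S\,\sigma^{f(S)}q_S .
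\]
This is \eqref{eq:parity}. In the RUM, the orders of disjoint sets of items are independent too, because the utilities are. This proves the claim, and it also shows that the simulated users are independent given $(z,x)$.

\paragraph{Step 4: The streams do not run out.}
By \eqref{eq:trees} and $s\theta/2\ge1+\theta$, the probability that some user aborts is at most
\[
C_sNn(np)^s=O(n^{1+\theta-s\theta/2-s\kappa_0})=o(1).
\]
W.h.p.\ every graph $G$ has at most $m_0=\lceil C(n^{1-\theta/2-\kappa_0}+\log n)\rceil$ edges. Note that $m_0=o(M/N)$ and $m_0=o(n)$. On this event at most $2m_0$ items are placed in item~3 for each user, so each read is accepted with probability at least $\frac12$.

A user needs at most one mixed pair for each connected component with an edge, hence at most $m_0$ in all. Except with probability $e^{-m_0}$ this takes at most $8m_0=o(M/N)$ reads. For $C$ large, a union bound covers all users.

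Pure pairs are needed only for connected components with at least three slots. Indeed, if $D$ consists of two slots of the same class, then $q_D\equiv0$ by Proposition~\ref{prop:dice}(a). A connected component with at least three slots contains a path with two edges. The expected number of such components, over all users, is therefore at most
\[
Nn^3p^2\le n^{1-2\kappa_0}.
\]
Each needs at most $s$ reads in expectation. By Markov's inequality, w.h.p.\ only $o(n^{1-\kappa_0})$ pure elements are read.

The supply from Step 2 thus suffices w.h.p. Consequently $(z,x,Y^1,\dots,Y^N)$ is within total variation distance $o(1)$ of the labels, the hidden vector and the data of the Thue--Morse mixture.

\paragraph{Step 5: Concluding the proof.}
The test rejects if the simulation fails. Otherwise it runs the given algorithm and checks the output against the fourth batch. Given $(z,x)$, that batch is independent of the output.

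In case (i), write the output as $\hat z\in\{\pm1\}^N$. Success means $|\ip{\hat z}z|\ge2\rho N$. Let $W$ be the $A\times B$ matrix obtained by adding $y\hat z_\ell$ to entry $(a,b)$ for each triple of the fourth batch. Given $(z,x,\hat z)$, its mean is $0$ in the null case. In the planted case its mean is
\[
M\delta\,\frac{\ip{\hat z}{z}}N\,\frac{x_Ax_B^\top}{(n/2)^2},
\]
which has norm at least $4\delta\rho M/n$ on success. In both cases \eqref{eq:bern} applies with $\beta=2$ and $\omega=2M/n$. Since $M/n=\Omega(n^{\theta/4})$, w.h.p.\ $W$ is within $o(M/n)$ of its mean. Accept if $\|W\|>2\delta\rho M/n$.

In case (ii), let $\hat\mu$ be the output, and let $g_{ab}\in\{\pm1\}$ be the sign of $\hat\mu_{(a,b)}-1/(4h)$, with ties broken arbitrarily. Suppose that $\hat\mu$ is within $\Gamma/4$ of the center with label $z^*$. Each pair with $g_{ab}\ne z^*x_ax_b$ contributes at least $(\lambda^2/(4h))^2=\Gamma^2/n^2$ to the squared error. So at most a quarter of the $n^2/4$ pairs are of this kind. For a triple with $\ell=1$, the mean of $y\,g_{ab}$ then has absolute value at least $\delta/2$, while in the null case it is $0$. The number of such triples tends to infinity in probability. Accept if their average of $y\,g_{ab}$ exceeds $\delta/4$ in absolute value.

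Either test accepts with probability at least $\rho-o(1)$ in the planted case and $o(1)$ in the null case. This contradicts $\mathrm{XOR}(K,\delta)$ with $\epsilon=\min\{\rho/2,\kappa_0/4\}$. \qed

\section{Proof of Theorem~\ref{thm:pca}}

After thinning, $p=p_0\le1/n$. Put
\[
m=pn^2\le n,\qquad \Lambda=Np^2n^2\le N,\qquad \eta^2=L/m+L^2/\Lambda .
\]
Then $\eta\le c_0w\gamma^2$, where $c_0$ is as small as we wish if the constant in $p_0$ is large. In particular $m$, $\Lambda$ and $wN$ exceed any fixed multiple of $L$. The constants $C$ below do not depend on $c_0$. They are chosen so that the exceptional events, over all users and folds, have total probability at most $1/n$.

By the Chernoff bound, we may condition on labels for which each fold contains at least $wN/8$ users of each component. Put $y^\ell=Y^\ell/(pn)$, $\nu^{(i)}=\mu^{(i)}/n$, $\nu^\ell=\E y^\ell=\nu^{(\alpha^*(\ell))}$ and $M_R=\E F_R$. Then $\|\nu^\ell\|\le\frac12$ and $\|M_R\|\le1$. By \eqref{eq:subg},
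\begin{equation}\label{eq:cov}
\Cov(y^\ell)=\frac{p(1-p)I/4+p^2\Cov(X^\ell)}{p^2n^2}\preceq\frac Im .
\end{equation}

\paragraph{Step 1: Spectral bounds.}
By Chernoff bounds, we may assume that the observed pairs satisfy three conditions:
\begin{itemize}
\item each user observes at most $m$ pairs;
\item any two users have at most $CL$ observed pairs in common;
\item for each user, these overlaps with the other users sum to at most $2\Lambda$.
\end{itemize}
For the last condition, note that given the user's at most $m$ pairs, the sum is binomial with mean at most $Nmp=\Lambda$. On this event, for all users $\ell,j$,
\[
\|y^\ell\|^2\le\frac1{4p},\qquad|\ip{y^\ell}{\nu^j}|\le\frac14,\qquad\sum_{i\ne\ell}\ip{y^i}{y^\ell}^2\le\frac{CL\Lambda}{(pn)^4}=\frac{CLN^2}\Lambda .
\]
Fix distinct folds $R,R'$. We apply \eqref{eq:chernoff} three times, with $u=CL$, using \eqref{eq:cov} to bound $\omega$.
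\begin{enumerate}
\item For the vectors $y^\ell/\sqrt N$, $\ell\in R$, take $\omega=1$ and $\beta=m/\Lambda$. This gives $\|F_R\|^2\le C(1+Lm/\Lambda)=C\eta^2m/L$.
\item For the vectors $M_{R'}(y^\ell-\nu^\ell)/\sqrt N$, $\ell\in R$, take $\omega=1/m$ and $\beta=1/N$. This gives $\|(F_R-M_R)M_{R'}^\top\|\le C\eta$.
\item Conditionally on $F_R$, for the vectors $F_R(y^\ell-\nu^\ell)/\sqrt N$, $\ell\in R'$, take $\omega=\|F_R\|^2/m$ and $\beta=CL/\Lambda$. This gives $\|F_R(F_{R'}-M_{R'})^\top\|\le C\eta$.
\end{enumerate}
Hence $\|F_RF_{R'}^\top-M_RM_{R'}^\top\|\le C\eta$. The matrix $M_RM_{R'}^\top$ has rank at most $k\le\lfloor1/w\rfloor$. So $\|(I-P)F_RF_{R'}^\top\|\le C\eta$, and therefore $\|(I-P)M_RM_{R'}^\top\|\le C\eta$. Together with items 1 and 2, this shows that $Q=PF_R$ satisfies
\begin{equation}\label{eq:Q}
\|(Q-M_R)M_{R'}^\top\|\le C\eta,\qquad\|Q\|_F^2\le\frac{C\eta^2m}{wL}.
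\end{equation}

\paragraph{Step 2: The centers stay apart.}
Let $\Delta=\nu^{(i)}-\nu^{(j)}$ with $i\ne j$. Averaging the rows of each of the two components shows that $\Delta=M_{R'}^\top g$ for a vector $g$ with $\|g\|^2\le16/w$. Also
\[
\|M_R\Delta\|^2\ge\frac w8\big(\ip{\nu^{(i)}}\Delta^2+\ip{\nu^{(j)}}\Delta^2\big)\ge\frac w{16}\|\Delta\|^4\ge\frac{w\gamma^4}{16}.
\]
By \eqref{eq:Q}, $\|Q\Delta\|\ge\sqrt w\,\gamma^2/4-C\eta/\sqrt w\ge\sqrt w\,\gamma^2/8$.

\paragraph{Step 3: Concluding the proof.}
A user $\ell\notin R\cup R'$ is independent of $Q$. Applying \eqref{eq:subg} to the at most $1/w$ right singular vectors of $Q$ with nonzero singular value, we may assume that
\[
\|Q(X^\ell/n-\nu^\ell)\|^2\le CL\|Q\|_F^2/n\le C\eta^2/w .
\]
Given $X^\ell$, the $T$ views are independent, and each reveals every pair independently with probability $q\ge p/T$. Thus $y^{\ell,t}$ has conditional mean $X^\ell/n$ and conditional covariance at most $(T/m)I$. It follows that
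\[
\E\big[\|Q(y^{\ell,t}-X^\ell/n)\|^2\ \big|\ Q,X^\ell\big]\le T\|Q\|_F^2/m\le C\eta^2/w .
\]
For small $c_0$, Markov's inequality shows that each view satisfies $\|Q(y^{\ell,t}-\nu^\ell)\|<\sqrt w\,\gamma^2/32$ with probability at least $0.9$. By Hoeffding's inequality, more than three quarters of the views do so, except with probability $e^{-4L}$.

Take a union bound over users and folds. For any two users, more than half of the indices $t$ are then good for both. At such an index, the distance in Algorithm~\ref{alg} is below $\sqrt w\,\gamma^2/16$ if the users share a component, and above it otherwise, by Step 2. So every link decision is correct. \qed

\section{Proof of Theorem~\ref{thm:stat}}

\subsection{The Upper Bound}

In this subsection only, we normalize $\ip uv=n^{-2}\sum_{a<b}u_{(a,b)}v_{(a,b)}$, and $\|\cdot\|$ is the corresponding norm. Distinct centers are then at distance at least $\gamma$, and $\|\nu\|^2\le\frac18$ on $[-\frac12,\frac12]^d$. Put $\epsilon=\gamma^2/100$ and $m=\min\{pn^2,n\}$. Constants may depend on $\gamma$. The first lemma uses Maurey's sampling argument.

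\begin{lemma}\label{lem:net}
Let $t=\lceil\epsilon^{-2}\rceil$. There is a set $\cN\subset[-\frac12,\frac12]^d$ of size at most $t^{tn}$ such that every RUM center is within $\epsilon$ of a point of $\cN$.
\end{lemma}

\begin{proof}
A map $g:[n]\to[t]$ defines the vector with entries $\frac12\sgn(g(b)-g(a))$, where $\sgn0=0$. Let $\cN$ consist of all averages of $t$ such vectors. Cut a ranking into $t$ consecutive groups of size at most $\lceil n/t\rceil$. At most $n^2/(2t)$ pairs lie within a group, so the ranking is within $(8t)^{-1/2}$ of the vector of some $g$. The average of $t$ independent rankings from a RUM has mean squared distance at most $1/(8t)$ from its center. Hence some point of $\cN$ is within $2(8t)^{-1/2}\le\epsilon$ of the center.
\end{proof}

\paragraph{Step 1: Two independent scores.}
For each user, form a set $I_\ell$ by including each item independently with probability $\epsilon$. For $\nu\in\cN$, define
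\[
W_\ell(\nu)=\frac1{p\epsilon^2n^2}\sum_{\substack{a<b\\a,b\in I_\ell}}Y^\ell_{(a,b)}\nu_{(a,b)},\qquad
W'_\ell(\nu)=\frac1{pn^2}\sum_{\substack{a<b\\a,b\notin I_\ell}}Y^\ell_{(a,b)}\nu_{(a,b)} .
\]
Condition on the labels, and write $\mu^\ell$ for the center of user $\ell$. Given the sets $I_\ell$, the families $W$ and $W'$ are independent, because they involve disjoint utilities and disjoint pairs. We claim that
\begin{align}
\PP\big(|W_\ell(\nu)-\ip{\mu^\ell}\nu|>\epsilon\big)&\le4e^{-cm},\label{eq:W}\\
\PP\big(|W'_\ell(\nu)-\ip{\mu^\ell}\nu|>\epsilon\ \big|\ I_\ell\big)&\le4e^{-cm}\qquad\text{if }|I_\ell|\le2\epsilon n.\label{eq:W'}
\end{align}
Given $X^\ell$ and $I_\ell$, each score is a sum of independent terms of size $O(1/(pn^2))$ and total variance $O(1/(pn^2))$. By Bernstein's inequality, it is within $\epsilon/4$ of its conditional mean except with probability $2e^{-cpn^2}$. That conditional mean changes by $O(1/n)$ when one item changes its utility or its membership in $I_\ell$. By the bounded differences inequality, it is within $\epsilon/4$ of its own expectation except with probability $2e^{-cn}$; for $W'$ we keep $I_\ell$ fixed here. Finally, $\E W_\ell(\nu)=\ip{\mu^\ell}\nu$, while $\E[W'_\ell(\nu)\mid I_\ell]$ differs from this value by at most $|I_\ell|/(4n)\le\epsilon/2$. This proves the claim.

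Call $\ell$ \emph{bad for $\nu$} if the event in \eqref{eq:W} occurs, and let $N_0=\lceil C_1n/m\rceil$ for a large constant $C_1$. Since $m$ exceeds a large multiple of $L$, the probability that some $\nu\in\cN$ has at least $N_0$ bad users is at most
\[
t^{tn}(4Ne^{-cm})^{N_0}\le t^{tn}e^{-cmN_0/2}\le e^{-n}.
\]
Assume that this does not happen. By Chernoff bounds, we may also assume that all $|I_\ell|\le2\epsilon n$ and that every cluster has at least $wN/2$ users. The hypotheses give $wN/2\ge2N_0$ when $C$ is large.

\paragraph{Step 2: Removing one cluster.}
The estimator keeps a set $R$ of users, initially $[N]$. Say that $\nu\in\cN$ is \emph{supported} if at least $N_0$ users in $R$ have $W_\ell(\nu)\ge\|\nu\|^2-2\epsilon$. The estimator takes a supported $\nu$ of largest norm, breaking ties in a fixed order. It outputs
\begin{equation}\label{eq:peel}
\{\ell\in R:\ W'_\ell(\nu)\ge\|\nu\|^2-4\epsilon\}
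\end{equation}
as a cluster, removes it from $R$, and repeats. It stops when nothing can be removed.

Suppose that $R$ is a nonempty union of true clusters, and let $\mu^*$ have the largest norm among their centers. Take $\nu^*\in\cN$ within $\epsilon$ of $\mu^*$. Then $\ip{\mu^*}{\nu^*}\ge\|\nu^*\|^2-\epsilon$, so $\nu^*$ is supported by the users of that cluster who are not bad for it. Hence
\[
\|\nu\|^2\ge\|\nu^*\|^2\ge\|\mu^*\|^2-\epsilon .
\]
At least one user who supports $\nu$ is not bad for it. That user's center $\mu$ satisfies $\ip\mu\nu\ge\|\nu\|^2-3\epsilon$, and so
\[
\|\mu-\nu\|^2\le\|\mu^*\|^2-\|\nu\|^2+6\epsilon\le7\epsilon .
\]
Every other center $\mu'$ represented in $R$ has $\|\mu'-\nu\|^2\ge(\gamma-\sqrt{7\epsilon})^2\ge50\epsilon$. Therefore
\[
\ip{\mu'}\nu=\tfrac12\big(\|\mu'\|^2+\|\nu\|^2-\|\mu'-\nu\|^2\big)\le\|\nu\|^2-24\epsilon .
\]
So \eqref{eq:peel} is exactly the cluster of $\mu$, provided that $|W'_\ell(\nu)-\ip{\mu^\ell}\nu|\le\epsilon$ for all $\ell$.

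\paragraph{Step 3: Concluding the proof.}
Consider the ideal run that removes the true cluster of $\mu$ in each round. Its $k$ points $\nu$ depend only on the labels and the scores $W$. By \eqref{eq:W'} and conditional independence, all the scores $W'_\ell$ are accurate to $\epsilon$ at these points, except with probability $4kNe^{-cm}$. On that event the actual run agrees with the ideal run, by induction on the rounds. For large $C$, the failure probabilities sum to at most $1/n$. \qed

\subsection{The Lower Bound}

\paragraph{Step 1: Separation.}
The two centers built from one vector $x^g$ are at distance $\lambda^2n/2^{s+1}$. For $g\ne g'$, Proposition~\ref{prop:dice}(a) shows that the squared distance between the centers indexed by $(g,z)$ and $(g',z')$ is
\[
\Big(\frac{\lambda^2}{4h}\Big)^2\Big(\frac{n^2}2-2zz'\ip{x^g_A}{x^{g'}_A}\ip{x^g_B}{x^{g'}_B}\Big).
\]
By Hoeffding's inequality, w.h.p.\ $|\ip{x^g_A}{x^{g'}_A}|\le n/4$ for all $g\ne g'$. Then $\Gamma\ge\lambda^2n/(8h)=\lambda^2n/2^{s+2}$.

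\paragraph{Step 2: Most users are free.}
Write the component of user $\ell$ as $(g_\ell,z_\ell)$, and reveal all the groups $g_\ell$ to the estimator. W.h.p.\ every group $g$ has size $N_g\le(1+\epsilon)2N/k$, so that $N_gnp\le1-\epsilon^2$. Condition on such groups.

Let $G_g$ be the multigraph formed by all comparison graphs of group $g$. Call $g$ \emph{regular} if no user in it has a comparison graph with a connected component of more than $s$ items. By \eqref{eq:trees}, a group fails to be regular with probability at most
\[
C_sN_g\,n(np)^s\le C_s\,n(k/N)^{s-1}=o(1).
\]
The expected number of edges that lie on cycles of $G_g$, counting two parallel edges as a cycle, is at most $\sum_{j\ge2}j(N_gnp)^j=O(1)$.

Call a user \emph{free} if the user's group $g$ is regular and none of the user's edges lies on a cycle of $G_g$. The expected number of users who are not free is $o(N)+O(k)=o(N)$. So w.h.p.\ all but $o(N)$ users are free.

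\paragraph{Step 3: The data do not depend on the sign of a free user.}
Condition on all the comparison graphs, and let $\ell$ be a free user in group $g$. Let $H$ be the set of this user's edges between $A$ and $B$. No cycle of $G_g$ meets $H$. Hence there is $\zeta\in\{\pm1\}^n$, depending only on the graphs, such that $\zeta_a\zeta_b=-1$ on the edges of $H$ and $\zeta_a\zeta_b=1$ on all other edges of $G_g$.

Replace $z_\ell$ by $-z_\ell$, and multiply $x^g$ entrywise by $\zeta$. For every user of the group, including $\ell$, this preserves the product $\sigma_a\sigma_b$ on each of that user's edges. So on each connected component of each comparison graph, the user's sign vector is either unchanged or negated. The group is regular, so by Proposition~\ref{prop:dice}(b) the law of the data is unchanged. Multiplication by $\zeta$ preserves the uniform law of $x^g$. After averaging over the vectors $x^g$, the law of the data given $(z_1,\dots,z_N)$ therefore does not depend on $z_\ell$.

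\paragraph{Step 4: Concluding the proof.}
By Step 3, given the groups and the data, the signs of the free users are independent and uniform. Fix the output of the estimator and a matching of its labels to the components. Each free user is then labeled correctly with probability at most $\frac12$, independently. Apply Hoeffding's inequality and a union bound over the matchings. Except with probability
\[
k!\,e^{-2N/\log^2n}=o(1),
\]
no matching labels more than $N/2+N/\log n$ free users correctly. Together with Step 2, this gives risk at least $\frac12-o(1)$ w.h.p. \qed

\end{document}
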